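# Partition Function Estimation with Sharp Constants under Every $f$-Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how many proposal samples are needed to estimate a partition function to relative error $\varepsilon$ with confidence $1-\delta$. Block and Shetty bounded this number using integrated coverage and $f$-divergences, but for heavy-tailed density ratios their upper and lower bounds can be exponentially far apart. We introduce a functional $I_\varepsilon$ of the coverage profile and give one estimator, depending only on $\varepsilon$ and $\delta$, that succeeds once $n>\log(2/\delta)/I_\varepsilon$. We prove a lower bound for every target that matches this up to a factor tending to one as $\delta\to0$, uniformly in the target and in $\varepsilon$. As $\varepsilon,\delta\to0$, the same estimator attains the minimax sample complexity, up to $1+o(1)$, on every $f$-divergence ball. On a Kullback–Leibler ball of radius $D$, this lowers the previous bound $O(\varepsilon^{-1}e^{6D/\varepsilon}\log(1/\delta))$ to the exact asymptotic value $(2\varepsilon)^{-1}e^{1+D/2+D/(2\varepsilon)}\log(1/\delta)$.

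## 1 Introduction

Free energies, marginal likelihoods and many combinatorial counts are normalizing constants, and most guarantees for estimating them use the structure of a particular model. Block and Shetty [BS26] studied the problem with no such structure. One draws samples from a proposal $\mu$, evaluates $\lambda=Z\cdot d\nu/d\mu$ at each sample, and must estimate $Z$.

Their main theorem says that $O(M\varepsilon^{-1}\log(1/\delta))$ samples suffice if the integrated coverage satisfies $\mathrm{ICov}_M(\nu\|\mu)\le\varepsilon M/4$. They complement it with a lower bound of order $M/\varepsilon$ for one family of targets at constant confidence, and with analogous bounds for $f$-divergences.

These upper and lower bounds are evaluated at different multiples of $\varepsilon$, which matters greatly for heavy tails. When $D_{\mathrm{KL}}(\nu\|\mu)\le D$, the upper bound is of order $\varepsilon^{-1}e^{6D/\varepsilon}$ and the lower bound is of order $\varepsilon^{-1}e^{D/(2\varepsilon)}$ [BS26, Theorems 5 and 8]. A tighter analysis of their estimator cannot close this gap (Section 3.3). This leaves the question:

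*What is the sample complexity at the prescribed accuracy $\varepsilon$, and can it be attained without knowing how heavy the tail is?*

Our answer uses a quantity that we call the *coverage exponent* $I_\varepsilon(\nu\|\mu)$ (Definition 1).

**Theorem 1** (Informal version of Theorems 3 and 4). *One estimator, depending only on $\varepsilon$ and $\delta$, succeeds on every pair $\nu\ll\mu$ once $n>\log(2/\delta)/I_\varepsilon(\nu\|\mu)$. For every pair with $\mu$ non-atomic, any estimator that succeeds on $\nu$ and on the targets with nearly as good coverage needs $(1-o(1))\log(1/\delta)/I_\varepsilon(\nu\|\mu)$ samples. The $o(1)$ term depends only on $\delta$.*

**Theorem 2** (Informal version of Theorem 5). *For every $f$ and every $D>0$, the same estimator attains the minimax sample complexity on $\{\nu:D_f(\nu\|\mu)\le D\}$ up to a factor $1+o(1)$ as $\varepsilon,\delta\to0$.*

The exponent can be evaluated in the standard cases. In the table, sample sizes are divided by $\log(1/\delta)$, the first three rows assume $\varepsilon M\to\infty$, and $\kappa_\alpha$ is defined in (5).

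| Assumption | Upper bound in [BS26] | Exact asymptotics |
|---|---|---|
| $\mathrm{ICov}_M\le b\varepsilon M$, $b\le1$ | $O(M/\varepsilon)$ for $b\le1/4$ | $2bM/\varepsilon$ |
| same, $1\le b<2$ | not covered | $2M/((2-b)\varepsilon)$ |
| same, $b>2$ | not covered | $\infty$ |
| $D_{\mathrm{KL}}\le D$ | $O(\varepsilon^{-1}e^{6D/\varepsilon})$ | $(2\varepsilon)^{-1}e^{1+D/2+D/(2\varepsilon)}$ |
| power divergence of order $\alpha\in(1,2)$ at most $D$ | $O\big((6D)^{\frac1{\alpha-1}}\varepsilon^{-\frac\alpha{\alpha-1}}\big)$ | $\kappa_\alpha^{-1}D^{\frac1{\alpha-1}}(2\varepsilon)^{-\frac\alpha{\alpha-1}}$ |

The estimator is $1+\varepsilon$ times a known empirical likelihood lower confidence bound [WZ03], whose exact validity was proved by Ming et al. [MRSWW26]. Our contributions are its sample complexity in this problem, the matching lower bounds, and the resulting optimality on all divergence balls at once.

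Section 2 fixes notation, Section 3 states the results, and Section 4 applies them to importance sampling. Section 5 outlines the arguments and Section 6 discusses related work. Complete proofs are in the appendices.

## 2 Problem Setup and Preliminaries

Throughout, $\nu\ll\mu$ are probability measures, $0<\varepsilon<1/2$ and $0<\delta\le1/3$. An estimator observes independent $X_1,\dots,X_n\sim\mu$ and the values $\lambda(X_i)$. It may be randomized and may know $\mu$.

The estimator *overshoots* if $\widehat Z>(1+\varepsilon)Z$ and *undershoots* if $\widehat Z<(1-\varepsilon)Z$. All guarantees are required for every $Z>0$. For a class $\mathcal V$ of targets, $n^*(\mathcal V)$ is the least $n$ for which some estimator avoids both events with probability at least $1-\delta$ on every $\nu\in\mathcal V$.

Write $W=\frac{d\nu}{d\mu}(X)$ with $X\sim\mu$, and call its law $P$ the *weight law*. If $\mu$ is non-atomic, every law on $[0,\infty)$ with mean one is a weight law. As in [BS26], coverage and integrated coverage are
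$$\mathrm{Cov}_t(\nu\|\mu)=\mathbb E[W;\,W\ge t],\qquad \mathrm{ICov}_M(\nu\|\mu)=\int_0^M\mathrm{Cov}_t(\nu\|\mu)\,dt=\mathbb E[W\min(W,M)].$$
For convex $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$, put
$$D_f(\nu\|\mu)=\mathbb Ef(W),\qquad \gamma_f(x)=\inf\{t\ge1:f(t)/t\ge x\}.$$

Two values $Z'<Z$ have a common acceptable estimate exactly when $Z'\ge mZ$, where
$$m=\frac{1-\varepsilon}{1+\varepsilon}.\qquad\text{We also write}\qquad \eta=1-m=\frac{2\varepsilon}{1+\varepsilon}.$$

**Definition 1** (Coverage exponent).
$$I_\varepsilon(\nu\|\mu)=I_\varepsilon(P)=\sup_{0\le s<1,\ \theta>0}\ \frac{-1}{1+\theta}\log\mathbb E\Big[\Big(1-s+\frac{sW}m\Big)^{-\theta}\Big].\tag{1}$$

The exponent depends only on the coverage profile, and lowering the profile pointwise cannot decrease it. To see this, note that for convex $\phi$,
$$\mathbb E_\mu\phi(W)=\phi(0)+\mathbb E_\nu\frac{\phi(W)-\phi(0)}W.$$
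The last integrand is non-decreasing in $W$, and $\mathrm{Cov}_t$ is the tail function of $W$ under $\nu$.

Our lower bounds depend on $\delta$ through
$$\ell(\delta)=\max\Big\{\tfrac12\log\tfrac1{4\delta(1-\delta)},\ \log\tfrac1\delta-c_0\log^{3/4}\tfrac1\delta\Big\},$$
where $c_0$ is the universal constant of Lemma 3. Thus $\ell(\delta)$ is within a universal factor of $\log(1/\delta)$, and $\ell(\delta)\sim\log(1/\delta)$ as $\delta\to0$.

## 3 Main Results

### 3.1 Upper Bounds for Estimation

With $\sup\emptyset=0$, define
$$\Lambda(z)=\max_{0\le s\le1}\prod_{i=1}^n\Big(1-s+\frac{s\lambda(X_i)}z\Big),\qquad \widehat Z=(1+\varepsilon)\sup\{z>0:\Lambda(z)\ge2/\delta\}.\tag{2}$$
The product is log-concave in $s$ and $\Lambda$ is non-increasing, so two nested one-dimensional searches compute $\widehat Z$.

**Theorem 3.** *For every $\nu\ll\mu$ and every $n$, the estimator (2) overshoots with probability at most $\delta/2$. It undershoots with probability at most $\delta/2$ whenever*
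$$n>\frac{\log(2/\delta)}{I_\varepsilon(\nu\|\mu)}.$$
*Moreover, for every $M>0$,*
$$I_\varepsilon(\nu\|\mu)\ge\frac1{2M}\Big(\frac{2\varepsilon}{1+\varepsilon}-\frac{\mathrm{ICov}_M(\nu\|\mu)}M\Big).\tag{3}$$

Inequality (3) recovers the main upper bound of [BS26, Theorem 4]. It stays informative until $\mathrm{ICov}_M/M$ reaches $2\varepsilon/(1+\varepsilon)$, rather than $\varepsilon/4$. It also shows that $I_\varepsilon>0$, since $\mathrm{ICov}_M/M\to0$ as $M\to\infty$.

### 3.2 Lower Bounds

For the rest of Section 3, $\mu$ is any fixed non-atomic probability measure. We first give lower bounds for each target separately.

**Theorem 4.** *Let $\nu\ll\mu$.*

*(a) Suppose an estimator using $n$ samples undershoots on $\nu$ with probability at most $\delta$. Suppose also that it overshoots with probability at most $\delta$ on every $\nu'$ satisfying $\mathrm{Cov}_t(\nu'\|\mu)\le\mathrm{Cov}_{(1-2\varepsilon)t}(\nu\|\mu)$ for all $t$. Then*
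$$n\ge\frac{\ell(\delta)}{I_\varepsilon(\nu\|\mu)}.$$

*(b) Let $\mathcal V_\nu=\{\nu':\mathrm{Cov}_t(\nu'\|\mu)\le\mathrm{Cov}_t(\nu\|\mu)\text{ for all }t\}$. If $\pi=\mu(W=0)\ge12\varepsilon$, then*
$$\Big(1-\frac{6\varepsilon}\pi\Big)\frac{\ell(\delta)}{I_\varepsilon(\nu\|\mu)}\le n^*(\mathcal V_\nu)\le1+\frac{\log(2/\delta)}{I_\varepsilon(\nu\|\mu)}.$$

By part (a), among estimators that control overshooting on all targets, (2) is asymptotically optimal for each individual $\nu$. This holds even against competitors designed for that $\nu$. Some requirement on other targets is unavoidable, since one sample reveals $Z$ if it is known that $\nu=\mu$.

Part (b) applies with $\pi\ge1/2$ whenever a coverage bound is imposed only at levels $t>2$. Indeed, the extremal profile then equals one on $[0,2]$, which forces $\mu(W>0)\le1/2$.

Our second lower bound covers all divergence balls, with no growth or smoothness assumption on $f$. Put
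$$\mathcal B_f(D)=\{\nu\ll\mu:D_f(\nu\|\mu)\le D\},\qquad I^*=\inf_{\nu\in\mathcal B_f(D)}I_\varepsilon(\nu\|\mu).$$

**Theorem 5.** *Let $D>0$ and $K=2+4\max\{f(0),f(2)\}/D$. If $\varepsilon\le1/(20K)$, then*
$$(1-10K\varepsilon)\frac{\ell(\delta)}{I^*}\le n^*(\mathcal B_f(D))\le1+\frac{\log(2/\delta)}{I^*},\tag{4}$$
*with both bounds infinite if $I^*=0$. The upper bound is attained by (2), which uses neither $f$ nor $D$.*

The two sides of (4) have the same $\varepsilon$ and the same $D$. Their ratio is bounded by a universal constant, and it tends to one as $K\varepsilon\to0$ and $\delta\to0$.

### 3.3 Explicit Rates and Comparison

We begin with the class in the main theorem of [BS26].

**Theorem 6.** *Fix $b>0$ and let $\mathcal V=\{\nu:\mathrm{ICov}_M(\nu\|\mu)\le b\varepsilon M\}$. As $\varepsilon,\delta\to0$ and $\varepsilon M\to\infty$,*
$$n^*(\mathcal V)\sim\frac M\varepsilon\log\frac1\delta\times\begin{cases}2b,&b\le1,\\ 2/(2-b),&1\le b<2.\end{cases}$$
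*If $b>2$, then $n^*(\mathcal V)$ is eventually infinite.*

Recall that $f$ is regularly varying of index $\alpha$ if $f(xt)/f(t)\to x^\alpha$ as $t\to\infty$, for all $x>0$. Set $\kappa_1=1$, and for $1<\alpha<2$ set
$$\kappa_\alpha=\max_{0\le\beta\le1}\ \inf_{0<x<1}\frac{h_\beta(x)}{x^{\alpha/(\alpha-1)}},\qquad h_\beta(x)=1-\beta x-(1-x)^\beta.\tag{5}$$
Since $h_{1/2}(x)\ge x^2/8$, we have $1/8\le\kappa_\alpha\le1$.

**Theorem 7.** *Fix $f$ and $D>0$, and let $\varepsilon,\delta\to0$ at arbitrary relative rates.*

*(a) Suppose that $f(t)/t\to\infty$, that $f$ is regularly varying of index $\alpha\in[1,2)$, and that $f$ is $C^2$ near $1$ with $f''(1)>0$. Let $p_\varepsilon\in(0,1)$ solve*
$$(1-p_\varepsilon)f(m)+p_\varepsilon f(m+\eta/p_\varepsilon)=D.\tag{6}$$
*Then $n^*(\mathcal B_f(D))\sim\log(1/\delta)/(\kappa_\alpha p_\varepsilon)$. If $\alpha>1$, then $1/p_\varepsilon\sim\gamma_f(D/(2\varepsilon))/(2\varepsilon)$. For the KL divergence,*
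$$n^*\sim\frac{e^{1+D/2}}{2\varepsilon}\,e^{D/(2\varepsilon)}\log\frac1\delta.$$

*(b) Suppose that $\liminf_{t\to\infty}f(t)/t^2>0$, and let $V=\sup_{\nu\in\mathcal B_f(D)}\chi^2(\nu\|\mu)$. Then $n^*(\mathcal B_f(D))\sim2V\varepsilon^{-2}\log(1/\delta)$.*

The sample mean and the median of means used in [BS26] cannot attain the KL rate. Both return the common value when all observed weights agree. Consider a two-point weight law of KL divergence $D$ whose lower atom lies just below $1-\varepsilon$. By the calculation at the end of Appendix D.2, with $\varepsilon$ in place of $\eta$, its upper atom has probability $p\sim\varepsilon e^{-1-D/\varepsilon}$. Both estimators fail if they miss this atom, which happens with probability $(1-p)^n$. They therefore need at least of order $\varepsilon^{-1}e^{D/\varepsilon}\log(1/\delta)$ samples, twice the optimal exponent.

## 4 Application: Importance Sampling

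Let $g\ge0$, possibly unbounded, satisfy $0<\nu_g=\mathbb E_\nu g<\infty$, and put $\nu^g=g\nu/\nu_g$. Let $\widehat Z_g$ be the estimator (2) computed from $\lambda g$.

**Corollary 1.** *If $n>\log(2/\delta)/I_\varepsilon(\nu^g\|\mu)$, then $|\widehat Z_g/Z-\nu_g|\le\varepsilon\nu_g$ with probability at least $1-\delta$. If also $n>\log(2/\delta)/I_\varepsilon(\nu\|\mu)$, then the self-normalized estimate $\widehat Z_g/\widehat Z$ lies in $[m\nu_g,\nu_g/m]$ with probability at least $1-2\delta$.*

*Proof.* The function $\lambda g$ is an unnormalized density ratio for $\nu^g$ with normalizing constant $Z\nu_g$. Apply Theorem 3 and a union bound. ∎

When $Z$ is known, this makes $I_\varepsilon(\nu^g\|\mu)$ a natural objective for choosing the proposal, even if the variance is infinite.

## 5 Proof Techniques

**Upper bound.** Unobserved weights can raise the mean of a nonnegative variable arbitrarily, but can lower it only slightly. We therefore compute a lower confidence bound, which needs no assumptions, and multiply it by $1+\varepsilon$. The confidence bound may then fall short of $Z$ by a fraction $\eta\approx2\varepsilon$. A negative moment of the product in (2) controls larger shortfalls and gives (1).

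**Lower bound for one target.** Convex duality identifies $I_\varepsilon(P)$ with the least Chernoff information between $P$ and a law $Q$ of mean at most $m$. A nearly optimal $Q$ is a decreasing reweighting of $P$, so its coverage is controlled. Chernoff's theorem is asymptotic for a fixed pair of laws, so we prove a version that is uniform over pairs.

**Lower bound inside a ball.** Normalizing $Q$ stretches its weights by about $1/m$, which can take it out of the ball. We cannot afford to enlarge the ball: for KL, changing $D$ by $\varepsilon$ already changes the answer by a constant factor. Instead, we delete a little of the mass shared by $P$ and $Q$, and contract both laws toward the mean of the deleted mass. This preserves both means exactly and puts both normalized laws in the ball. It increases the Chernoff information by at most a factor $1+O(K\varepsilon)$.

## 6 Discussion and Related Work

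**Partition function estimation.** The model, integrated coverage and the use of two-point weight laws for lower bounds are taken from [BS26]. Chatterjee and Diaconis [CD18] and Beh et al. [BFMS26] study the sample size needed by the ordinary importance sampling average. Micaletto [Mic26] treats the different model in which samples from $\nu$ are also available.

**Sharp constants in mean estimation.** The constant $2$ under a variance bound is known [Cat12, Hub17, LV22]. Theorem 7(b) is essentially that constant, included for completeness.

The closest work beyond finite variance is by Van Parys and Zwart [VZ26]. They obtain exact error exponents and constants for additive error on symmetric moment classes, including power and slowly varying classes, with an estimator built from the known class. Our classes are asymmetric scale families, and one estimator is optimal on all of them. The use of convex duality to match two-point bounds goes back to [DL91, JN09].

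**Bounds for individual distributions.** Dang et al. [DLSV23] reweight an arbitrary distribution to obtain a hard alternative, and deduce that the median of means is neighborhood optimal up to constant factors in the error. Theorem 4 uses the same general idea with the optimal reweighting. A constant factor in the error can be an unbounded factor in the sample size, so their result does not imply ours.

**Empirical likelihood.** The statistic $\Lambda$ appears in Wang and Zhao [WZ03] and Gaffke [Gaf05], and its logarithm is the $\mathrm{KL}_{\inf}$ statistic of [HT10]. Van Parys and Zwart [VZ25] prove that the associated lower confidence bound is asymptotically least conservative for heavy-tailed data. Related bounds and tests are studied in [RKKJ25, ZD26], and large deviation optimality of likelihood ratio tests goes back to Hoeffding [Hoe65]. Theorem 4(a) is a finite-sample statement in this tradition. Theorem 5 adds that distribution-free validity has no first-order cost, even against estimators that need to work on only one ball.

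**What remains open.** At fixed $\delta$, our bounds match only up to a universal constant. We do not claim that the $\log^{3/4}(1/\delta)$ remainder is optimal. Theorem 5 does not cover radii $D$ that are comparable to $\varepsilon$ or smaller, and our lower bounds concern fixed sample sizes rather than stopping rules.

## A Technical Lemmata

We write $\delta_x$ for the unit mass at $x$. We use the minimax theorem [Fan53] in the following form. If a real function $F(x,\beta)$ is convex in $x$ on a convex set, and continuous and concave in $\beta\in[0,1]$, then $\inf_x\max_\beta F=\max_\beta\inf_xF$.

### A.1 A Maximal Inequality

**Lemma 1** ([MRSWW26, Theorem 3.3]). *If $W_1,\dots,W_n\ge0$ are independent with mean one, then for every $x>0$,*
$$\Pr\Big(\max_{0\le s\le1}\prod_i(1-s+sW_i)\ge x\Big)\le\frac1x.$$

*Proof.* We recall their argument. Let $e_k$ be the average of $\prod_{j\in S}W_j$ over subsets $S$ of size $k$. Each product in the statement is a binomial mixture of $e_0,\dots,e_n$. It therefore suffices to bound $\Pr(\tau\le n)$, where $\tau$ is the first $k$ with $e_k\ge x$.

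The difference $e_{k+1}-e_k$ is an average of terms $(W_i-1)\prod_{j\in S}W_j$ with $i\notin S$. The indicator of $\{\tau\le k\}$ is non-decreasing in $W_i$. Conditioning on the other variables gives $\mathbb E[e_{k+1}-e_k;\,\tau\le k]\ge0$. Summing over $k$ yields $x\Pr(\tau\le n)\le\mathbb E[e_\tau;\,\tau\le n]\le\mathbb Ee_n=1$. ∎

### A.2 Chernoff Information

For finite measures $P,Q$ with densities $p,q$, put
$$H_\beta(P,Q)=\int\big((1-\beta)p+\beta q-p^{1-\beta}q^\beta\big),\qquad H=\sup_{0<\beta<1}H_\beta.$$
For probability measures, $C=-\log(1-H)$ is the Chernoff information. We use three standard facts.

- $H_\beta$ is jointly convex and positively homogeneous, hence subadditive. It vanishes when $P=Q$ and is invariant under invertible changes of variable.
- For probability measures, $\mathrm{TV}(P^n,Q^n)\le\sqrt{1-(1-H_{1/2})^{2n}}\le\sqrt{1-e^{-2nC}}$.
- If $dQ/dP=1-x(w)$, then $H_\beta=\int h_\beta(x(w))\,dP$. Also, $h_\beta(x)=\beta(1-\beta)x^2/2+O(|x|^3)$ as $x\to0$, uniformly in $\beta$.

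**Lemma 2.** *If $0\le S\le\zeta\,(P\wedge Q)$ with $\zeta<1$, then $H(P-S,Q-S)\le H(P,Q)/(1-\zeta)$.*

*Proof.* By subadditivity, adding common mass cannot increase $H$, so we may take $S=\zeta(P\wedge Q)$. Consider a point where $q=a>0$ and $p=a+d$ with $d\ge0$, and write $F(d)$ for the integrand of $H_\beta$ there. After the deletion, the integrand is $(1-\zeta)F(d/(1-\zeta))$.

We have $F(0)=F'(0)=0$, and $F''(d)=\beta(1-\beta)a^\beta(a+d)^{-1-\beta}$ is decreasing. Hence $F(d/(1-\zeta))\le F(d)/(1-\zeta)^2$. Points with $q>p$ are symmetric, and points with $pq=0$ are unaffected. ∎

The next lemma adds a truncation to the classical tilting argument [SGB67]. This makes its remainder independent of the pair.

**Lemma 3.** *There is a universal constant $c_0$ with the following property. If $C=C(P,Q)\le2$ and a possibly randomized test of $P^n$ against $Q^n$ has both errors at most $\delta\le1/3$, then $nC\ge\ell(\delta)$.*

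*Proof.* The first term in $\ell$ follows from $1-2\delta\le\sqrt{1-e^{-2nC}}$.

For the second, let $\beta\in[0,1]$ minimize $\int_{pq>0}p^{1-\beta}q^\beta$. Let $R$ be the probability measure with density $e^Cp^{1-\beta}q^\beta$ on $\{pq>0\}$. On that set put
$$u=\log\frac{dR}{dP}=C+\beta\log\frac qp,\qquad v=\log\frac{dR}{dQ}=C-(1-\beta)\log\frac qp.$$
By optimality, $\mathbb E_R\log(q/p)$ is zero if $0<\beta<1$, nonnegative if $\beta=0$, and nonpositive if $\beta=1$. In every case $\mathbb E_Ru\le C$ and $\mathbb E_Rv\le C$.

Let $\varphi(t)=t-1+e^{-t}\ge0$. Since $\mathbb E_Re^{-u}\le1$, we have $\mathbb E_R\varphi(u)\le C$, and likewise for $v$. Set $x=nC$ and $N=\max\{16,\sqrt x\}$. Then
$$\varphi(t)\ge N/2\ \ (t>N),\qquad t^2\le2N\varphi(t)\ \ (t\le N),\qquad t^2\le2\varphi(t)\ \ (t\le0),$$
where the last two bounds hold because $\varphi(t)/t^2$ is decreasing.

Let $G=\{u\le N,\ v\le N\}$ and $R'=R(\cdot\mid G)$. The first bound gives $\gamma:=R(G^c)\le4C/N\le1/2$. The other two bounds, with Cauchy–Schwarz applied to the negative part of $u$ on $G^c$, give
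$$\mathbb E_{R'}u^2\le4NC,\qquad \mathbb E_{R'}u\le\frac{C+\sqrt{2C\gamma}}{1-\gamma}\le C\big(1+O(N^{-1/2})\big).$$
The same bounds hold for $v$.

Under $(R')^n$, the test gives one of its two answers with probability at least $1/2$. By symmetry, suppose that this answer is $Q$. By Chebyshev's inequality, $\sum_iu_i\le n\mathbb E_{R'}u+4\sqrt{Nx}$ with probability at least $3/4$. Since $dP=(1-\gamma)e^{-u}dR'$ on $G$,
$$\delta\ge\tfrac14(1-\gamma)^n\exp\big(-n\mathbb E_{R'}u-4\sqrt{Nx}\big)\ge\exp\big(-x-O(1+x^{3/4})\big),$$
with universal constants. Thus either $x\ge\log(1/\delta)$, or $x\ge\log(1/\delta)-O(\log^{3/4}(1/\delta))$. ∎

### A.3 Reduction to Testing

**Lemma 4.** *Let $\mu$ be non-atomic. Let $P,Q$ be laws on $[0,\infty)$ with finite means satisfying $0<z_Q<mz_P$, and with $C(P,Q)\le2$. Suppose an estimator undershoots with probability at most $\delta$ whenever $\lambda(X)\sim P$, and overshoots with probability at most $\delta$ whenever $\lambda(X)\sim Q$. Then $nC(P,Q)\ge\ell(\delta)$.*

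*Proof.* We first show that the locations $X_i$ can be made uninformative. Choose $U$ such that $U(X)$ is uniform on $[0,1)$. For independent uniform variables $\xi_0,\dots,\xi_{N-1}$, let $U'(x)$ be the fractional part of $NU(x)+\xi_{\lfloor NU(x)\rfloor}$. Let $\lambda$ be the quantile function of $P$ composed with $U'$.

For every value of $\xi$, the law of $\lambda(X)$ is exactly $P$. If the integers $\lfloor NU(X_i)\rfloor$ are distinct, then conditionally on the $X_i$ the values $\lambda(X_i)$ are independent with law $P$. Averaged over $\xi$, the law of the data is thus within $n^2/N$ of $\mu^n\otimes P^n$ in total variation.

Letting $N\to\infty$ shows that $\widehat Z<(1-\varepsilon)z_P$ has probability at most $\delta$ under $\mu^n\otimes P^n$. Likewise, $\widehat Z>(1+\varepsilon)z_Q$ has probability at most $\delta$ under $\mu^n\otimes Q^n$. Since $(1+\varepsilon)z_Q<(1-\varepsilon)z_P$, thresholding $\widehat Z$ gives a randomized test with both errors at most $\delta$. Apply Lemma 3. ∎

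## B Proof of Theorem 3

By scale equivariance, take $Z=1$, and write $W_i=\lambda(X_i)$.

**Upper tail.** Overshooting implies $\Lambda(1)\ge2/\delta$. By Lemma 1 this has probability at most $\delta/2$.

**Lower tail.** Undershooting implies $\Lambda(m)<2/\delta$. Since $nI_\varepsilon>\log(2/\delta)$, there are $s$ and $\theta$ with
$$\big(\mathbb E(1-s+sW/m)^{-\theta}\big)^n\le(\delta/2)^{1+\theta}.$$
Markov's inequality gives
$$\Pr\Big(\prod_i(1-s+sW_i/m)<2/\delta\Big)\le(2/\delta)^\theta(\delta/2)^{1+\theta}=\delta/2.$$

**Integrated coverage.** Take $\theta=1$ and $s=m/(M+m)$, so that $1-s+sW/m=(M+W)/(M+m)$. We have
$$\frac M{M+W}=1-\frac WM+\frac{W^2}{M(M+W)}\le1-\frac WM+\frac{W\min(W,M)}{M^2}.$$
Therefore
$$\mathbb E\frac{M+m}{M+W}\le\Big(1+\frac mM\Big)\Big(1-\frac1M+\frac{\mathrm{ICov}_M}{M^2}\Big)\le\exp\Big(-\frac\eta M+\frac{\mathrm{ICov}_M}{M^2}\Big).$$
This proves (3). ∎

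## C Proofs of Lower Bounds

### C.1 The Hardest Alternative

**Lemma 5.** *Let $P$ be a law on $[0,\infty)$ with mean one.*

*(a) $I_\varepsilon(P)\le\log(1/m)$. Also, $I_\varepsilon(P)\le C(P,Q)$ for every law $Q$ on $[0,\infty)$ with mean at most $m$.*

*(b) For every $\xi>0$ there are $m'\in(1-2\varepsilon,m)$ and a law $Q=rP+q_0\delta_0$ with mean $m'$ such that $q_0\ge0$, $r$ is non-increasing, $r(m')\ge1\ge r(1)$, and*
$$C(P,Q)\le I_\varepsilon(P)+\xi,\qquad H(P,Q)\le2\varepsilon.$$

*Proof.* (a) Let $k(w)=1-s+sw/m$. The first claim follows from Jensen's inequality and $\int k\,dP\le1/m$. For the second, put $\beta=\theta/(1+\theta)$. Hölder's inequality and $\int k\,dQ\le1$ give
$$\int p^{1-\beta}q^\beta=\int(pk^{-\theta})^{1-\beta}(qk)^\beta\le\Big(\int k^{-\theta}dP\Big)^{1/(1+\theta)}.$$

(b) Let $I'$ denote (1) with $m'$ in place of $m$. Parametrizing $k(w)$ as $(c+w)/(c+m)$ with $c>0$ shows that $I'\le I_\varepsilon(P)+\log(m/m')$. As in (a), $1-e^{-I'}\le1-m'<2\varepsilon$.

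Fix $m'$ with $\log(m/m')<\xi$. Let $\mathcal Q$ be the convex set of laws $rP+q_0\delta_0$ with mean $m'$ and with $r,q_0$ as in the statement. We allow $r(0)=\infty$ if $P(\{0\})=0$. It suffices to prove
$$\inf_{Q\in\mathcal Q}H(P,Q)\le1-e^{-I'}.\tag{7}$$

Fix $\beta\in(0,1)$, and put
$$\theta=\frac\beta{1-\beta},\qquad k_s(w)=1-s+\frac{sw}{m'},\qquad \Phi(s)=\mathbb Ek_s(W)^{-\theta}.$$
The function $\Phi$ is convex and lower semicontinuous on $[0,1]$, with $\Phi(0)=1$ and $\Phi'(0)<0$. It therefore has a minimizer $s_*>0$, and $\Phi(s_*)\le1$. Define $r=k_{s_*}^{-\theta-1}/\Phi(s_*)$.

For $0<s<1$, differentiation gives
$$s\Phi'(s)=\theta\big(\mathbb Ek_s^{-\theta-1}-\Phi(s)\big).$$
If $s_*<1$, it follows that $\mathbb Er=1$. If $s_*=1$, then $P(\{0\})=0$, $\Phi'\le0$ and $\Phi(s)\to\Phi(1)$ as $s\uparrow1$, so Fatou's lemma gives $\mathbb Er\le1$. In both cases, the identity $\mathbb E[rk_{s_*}]=1$ yields $\mathbb E[rW]=m'$.

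Further, $r(m')=1/\Phi(s_*)\ge1$, and $r(1)\le\mathbb Er\le1$ because $r$ is convex. Thus $Q=rP+(1-\mathbb Er)\delta_0$ belongs to $\mathcal Q$, and
$$1-H_\beta(P,Q)=\mathbb Er^\beta=\Phi(s_*)^{1/(1+\theta)}\ge e^{-I'}.$$

For each $Q$, the map $\beta\mapsto H_\beta(P,Q)$ extends to a continuous concave function on $[0,1]$. The concave function $\inf_{\mathcal Q}H_\beta$ is at most $1-e^{-I'}$ on $(0,1)$, and hence also at the endpoints. The minimax theorem now gives (7). ∎

In the next two proofs, $P$ is the weight law of a given target. We take $Q$ and $m'$ from Lemma 5(b) with $\xi<1/2$, and put $\eta'=1-m'<2\varepsilon$.

We will modify this pair and use the following observation. Suppose that laws $P',Q'$ satisfy $H(P',Q')\le H(P,Q)/\omega$, where $\omega-2\varepsilon\ge1/2$. Since $-\log(1-x)\le x/(1-x)$ and $H\le C$,
$$C(P',Q')\le\frac{H(P,Q)}{\omega-2\varepsilon}\le\min\Big\{2,\ \frac{I_\varepsilon(P)+\xi}{\omega-2\varepsilon}\Big\}.\tag{8}$$

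### C.2 Proof of Theorem 4

Under the probability measure $w\,dP(w)$, the function $r$ is non-increasing and has mean $m'$. Chebyshev's association inequality gives
$$\frac1{m'}\int_{w\ge t}w\,dQ\le\int_{w\ge t}w\,dP=\mathrm{Cov}_t(\nu\|\mu).\tag{9}$$

**(a)** If $\lambda(X)\sim Q$, then $Z=m'$. By (9), the corresponding target $\nu'$ satisfies
$$\mathrm{Cov}_t(\nu'\|\mu)\le\mathrm{Cov}_{m't}(\nu\|\mu)\le\mathrm{Cov}_{(1-2\varepsilon)t}(\nu\|\mu).$$
Also $C(P,Q)\le\log3+\xi\le2$. Lemma 4 would finish the proof if undershooting were controlled on all targets with weight law $P$. Our hypothesis controls it only on $\nu$ itself, so we construct alternatives adapted to $w(x)=\frac{d\nu}{d\mu}(x)$.

Let $\Delta_+=(P-Q)_+$ and $\Delta_-=(Q-P)_+$. Because the estimator may use the function $w$, the requirement that it not undershoot on $\nu$ is understood, as in Section 2 for a weight law, up to relabeling of the sample space. That is, in part (a) and the remarks following it, "on $\nu$" means *on every target with the weight law of $\nu$*, or equivalently with the coverage profile of $\nu$. This convention is needed: an estimator that knows the function $w$ can detect any change in $\lambda$ by comparing it with $w$ point by point. With this convention, Lemma 4 applies to $P$ and $Q$ and gives $n(I_\varepsilon(P)+\xi)\ge\ell(\delta)$. Let $\xi\to0$.

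**(b)** The upper bound follows from Theorem 3 and the monotonicity of $I_\varepsilon$ in the coverage profile.

For the lower bound, note that $Q(\{0\})\ge P(\{0\})=\pi$, and define
$$P'=\frac{P-\eta'\delta_0}{m'},\qquad Q'=\frac{Q-\eta'\delta_0}{m'}.$$
These laws have means $1/m'$ and $1$. After normalization, $P'$ has coverage $\mathrm{Cov}_{t/m'}(\nu\|\mu)$ at level $t$. By (9), $Q'$ has coverage at most $\mathrm{Cov}_t(\nu\|\mu)$. Hence all corresponding targets lie in $\mathcal V_\nu$.

Lemma 2 gives (8) with $\omega=m'(1-\eta'/\pi)$, and $\omega-2\varepsilon\ge1-6\varepsilon/\pi\ge1/2$. Apply Lemma 4 to $P',Q'$ and let $\xi\to0$. ∎

### C.3 Proof of Theorem 5

The upper bound is Theorem 3. For the lower bound, let $P$ be any weight law with $\int f\,dP\le D$.

**The common part.** Write $A=P\wedge Q$, $P=A+\Delta_+$ and $Q=A+\Delta_-$. Since $\mathrm{TV}(P,Q)\le\sqrt{2H(P,Q)}\le\sqrt{4\varepsilon}\le1/2$, the total mass $|A|$ is at least $1/2$. Let $\bar A=A/|A|$, and let $a$ be its mean.

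The conditions on $r$ show that $\Delta_+$ is carried by $(m',\infty)$ and $\Delta_-$ by $[0,1)$. Comparing the means of $P$ and $Q$ gives
$$0\le J:=\int(1-w)\,d\Delta_-=\eta'+\int(1-w)\,d\Delta_+\le2\eta'.$$
We have $|A|(1-a)=\eta'-J$, and $f(w)\le f(0)(1-w)$ on $[0,1]$. Therefore
$$|1-a|\le2\eta',\qquad\int f\,d\Delta_-\le2\eta'f(0)\le K\eta'D/2.\tag{10}$$

**The modified pair.** Put $\rho=(K+1)\eta'$, so that $\rho\le3K\varepsilon<1/4$. Let $T(w)=(1-\rho)w+\rho a$, and define the push-forward laws
$$P'=\frac{T_\#(P-\rho\bar A)}{1-\rho},\qquad Q'=\frac{T_\#(Q-\rho\bar A)}{1-\rho}.$$
Since $\rho\bar A\le2\rho A$, these are probability measures on $[0,\infty)$. Their means are exactly $1$ and $m'$.

**Both normalized laws lie in the ball.** Convexity and Jensen's inequality give
$$\int f\,dP'\le\int f\,d(P-\rho\bar A)+\rho f(a)\le\int f\,dP\le D.$$
For $Q'$, put $a_1=a(K+1)/K$. Then
$$\frac{T(w)}{m'}=\frac{1-\rho}{m'}\,w+\frac{K\eta'}{m'}\,a_1,$$
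and the two coefficients sum to one. By (10), $|1-a|\le1/(K+1)$. Hence $1\le a_1\le1+2/K$, and so $f(a_1)\le2f(2)/K\le D/2$. Using $Q-\rho\bar A\le(1-\rho)A+\Delta_-$ and (10), we obtain
$$m'\int f(w/m')\,dQ'\le\int f\,d(Q-\rho\bar A)+K\eta'f(a_1)\le(1-\rho)D+K\eta'D=m'D.$$

**Conclusion.** Lemma 2 gives (8) with $\omega=(1-\rho)(1-2\rho)$. Here $\omega-2\varepsilon\ge1-10K\varepsilon\ge1/2$. By Lemma 4, any estimator that succeeds on the ball with $n$ samples satisfies
$$n\,(I_\varepsilon(P)+\xi)\ge(1-10K\varepsilon)\,\ell(\delta).$$
Let $\xi\to0$ and take the infimum over $P$. ∎

## D Proofs of the Explicit Rates

### D.1 Proof of Theorem 6

**Upper bound.** For $1\le b<2$, apply (3) at level $M$. For $b\le1$, apply it at level $bM$, using $\mathrm{ICov}_{bM}\le\mathrm{ICov}_M\le\varepsilon\cdot bM$. Since $\eta\sim2\varepsilon$, Theorem 3 gives the stated constants.

**Lower bound.** For $b<2$, put $u=2\max\{b-1,0\}$ and $B=(b-u)\varepsilon M$, so that $B\to\infty$. For large $T$, let $P_T$ have mass $(1-u\varepsilon)/B$ at $B$, mass $u\varepsilon/T$ at $T$, and the rest at zero. This law has mean one, mass at least $1/2$ at zero, and
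$$\mathrm{ICov}_M\le B+u\varepsilon M=b\varepsilon M.$$
Theorem 4(b) therefore gives $n^*(\mathcal V)\ge(1-12\varepsilon)\ell(\delta)/I_\varepsilon(P_T)$.

Let $Q$ have mass $m/B$ at $B$ and the rest at zero. Lemma 5(a) and the expansion of $h_\beta$ give
$$\limsup_{T\to\infty}I_\varepsilon(P_T)\le\lim_{T\to\infty}C(P_T,Q)\sim\frac{(2-u)^2\varepsilon^2}{8B}.$$
The right side is $\varepsilon/(2bM)$ for $b\le1$, and $(2-b)\varepsilon/(2M)$ for $1\le b<2$.

For $b>2$, take $u=2$ instead, and obtain $Q$ from $P_T$ by moving the atom at $T$ to zero. Its mean is $1-2\varepsilon<m$, and $C(P_T,Q)\to0$ as $T\to\infty$. Hence $n^*(\mathcal V)=\infty$. ∎

### D.2 Proof of Theorem 7(a)

By Theorem 5, it suffices to prove $I^*\sim\kappa_\alpha p$, where $p=p_\varepsilon$. All limits below are as $\varepsilon\to0$. Put
$$B=\eta/p,\qquad g(y)=f(m+y)-f(m)-f'(m)y\quad(y\ge-m).$$
Equation (6) is equivalent to
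$$p\,g(B)=\eta\,g(B)/B=D-f(m)-f'(m)\eta.$$
For small $\varepsilon$, the ratio $g(y)/y$ increases strictly to infinity on $y>0$. The solution therefore exists and is unique, with $B\to\infty$ and $p\,g(B)\to D$.

The assumptions on $f$ give two estimates, both uniform for small $\varepsilon$. First, $g(y)\sim f(y)$ as $y\to\infty$. Second, $g(y)/y^2$ is bounded away from zero on $[-m,y_1]\setminus\{0\}$ for each fixed $y_1$.

**A criterion for bounding $I^*$ from below.** Fix $\theta>0$ and put $\psi(x)=(1+x)^{-\theta}-1+\theta x$. For $c>m$, take $s=m/c$ in (1) and use $-\log x\ge1-x$. This gives
$$I_\varepsilon(P)\ge\frac1{1+\theta}\Big(\frac{\theta\eta}c-\mathbb E\,\psi\Big(\frac{W-m}c\Big)\Big).\tag{11}$$
Every $P$ in the ball satisfies $\mathbb Eg(W-m)\le p\,g(B)$. Consequently, for $\Gamma\ge0$,
$$\psi(y/c)\le\Gamma g(y)\ \text{ for all }y\ge-m\quad\Longrightarrow\quad I^*\ge\frac p{1+\theta}\Big(\frac{\theta B}c-\Gamma g(B)\Big).\tag{12}$$

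Fix $T\ge1$ and let $S_T=\sup_{0<x\le T}\psi(x)/x^\alpha$. We claim that whenever $c\to\infty$,
$$\psi(y/c)\le(S_T+o(1))\,\frac{g(y)}{g(c)}\qquad\text{uniformly for }-m\le y\le Tc.\tag{13}$$
Choose $\alpha'\in(\alpha,2)$. Potter's bound [BGT87, Theorem 1.5.6] supplies $y_1$ such that $g(c)/g(y)\le2(c/y)^{\alpha'}$ for $y_1\le y\le c$. Also, $\psi(x)=O(x^2)$ on $[-1/2,1]$. We bound $\psi(y/c)\,g(c)/g(y)$ on three ranges.

- For $-m\le y\le y_1$, it is $O(g(c)/c^2)=o(1)$.
- For $y_1\le y\le x_0c$, it is $O(x_0^{2-\alpha'})$, which is at most $S_T$ for a small fixed $x_0$.
- For $x_0c\le y\le Tc$, it is at most $S_T+o(1)$, because $g(xc)/g(c)\to x^\alpha$ uniformly on $[x_0,T]$ [BGT87, Theorem 1.5.2].

This proves (13).

**The case $\alpha=1$.** Let $g'(B)$ be the right derivative and put $y_0=B-g(B)/g'(B)$. Convexity gives
$$g(y)\ge g'(B)(y-y_0)\qquad\text{for all }y\ge-m.$$
Since $g'(B)\to\infty$, evaluating this at any fixed $y$ shows that $y_0\to\infty$. Put
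$$\zeta=(1+T)^{-\theta},\qquad c=\frac{\theta y_0}{1-\zeta},\qquad\Gamma=\frac\theta{c\,g'(B)}.$$
For $y\ge Tc$,
$$\psi(y/c)\le\theta y/c-(1-\zeta)=\theta(y-y_0)/c\le\Gamma g(y).$$
For every fixed $x>0$, we have $\Gamma g(xc)\ge\theta x-1$ and $g(xc)\sim xg(c)$. Taking $x$ large gives $\liminf\Gamma g(c)\ge\theta$. Since $S_T=\psi(T)/T<\theta$, inequality (13) shows that $\psi(y/c)\le\Gamma g(y)$ also holds for $y\le Tc$, once $\varepsilon$ is small.

Now (12) gives $\liminf I^*/p\ge(1-\zeta)/(1+\theta)$. Letting $T\to\infty$ and then $\theta\to0$ yields $\liminf I^*/p\ge1$.

Conversely, $P=(1-p)\delta_m+p\delta_{m+B}$ lies in the ball. Lemma 5(a) with $Q=\delta_m$ gives $I^*\le-\log(1-p)\sim p$.

**The case $1<\alpha<2$.** Write $\bar\alpha=\alpha/(\alpha-1)$ and $\kappa=\kappa_\alpha$. Let $\beta$ attain the maximum in (5). It lies in $(0,1)$ because $h_0=h_1=0$. Put $\theta=\beta/(1-\beta)$ and $\sigma=\bar\alpha\kappa/\beta$.

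For $t>0$, let $x=1-(1+t)^{-1-\theta}$. Direct substitution, followed by Young's inequality, gives
$$\frac{\psi(t)}{1+\theta}=\beta tx-h_\beta(x)\le\beta tx-\kappa x^{\bar\alpha}\le(\bar\alpha-1)\kappa\,(t/\sigma)^\alpha.$$
Thus $S_T\le S:=(1+\theta)(\bar\alpha-1)\kappa\sigma^{-\alpha}$ for every $T$.

Take $c=B/\sigma$, and choose $T$ with $\theta T^{1-\alpha}\le S$. For $y\ge Tc$, monotonicity of $g(y)/y$ gives
$$\psi(y/c)\le\frac{\theta y}c\le\frac{\theta T\,g(y)}{g(Tc)}\le(S+o(1))\frac{g(y)}{g(c)}.$$
Together with (13), this allows $\Gamma=(S+o(1))/g(c)$ in (12). Since $g(B)/g(c)\to\sigma^\alpha$,
$$\liminf I^*/p\ge\beta\sigma-(\bar\alpha-1)\kappa=\kappa.$$

Conversely, fix $x\in(0,1)$ and $\zeta>0$, and set
$$p_1=(1+\zeta)\,p\,x^{-\bar\alpha},\qquad B_1=\frac\eta{xp_1},\qquad w_0=1-\frac\eta x.$$
The law $P=(1-p_1)\delta_{w_0}+p_1\delta_{w_0+B_1}$ has mean one. Regular variation and $pf(B)\to D$ give $\int f\,dP\to(1+\zeta)^{1-\alpha}D<D$, so $P$ eventually lies in the ball.

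Let $Q$ have the same two atoms, with mass $(1-x)p_1$ on the upper one. Its mean is $m$, and $H_\beta(P,Q)=p_1h_\beta(x)+O(p_1^2)$ uniformly in $\beta$. Applying Lemma 5(a), letting $\zeta\to0$ and optimizing over $x$, we obtain
$$\limsup I^*/p\le\inf_{0<x<1}\ \max_{0\le\beta\le1}\ h_\beta(x)/x^{\bar\alpha}.$$
The power series of $h_\beta$ has nonnegative coefficients, so this ratio is convex in $\log x$. It is also continuous and concave in $\beta$. By the minimax theorem, the right side equals $\kappa$.

**Evaluating $p$.** If $\alpha>1$, then $f(B)/B\sim D/(2\varepsilon)$, and $f(t)/t$ is regularly varying of positive index. Hence $B\sim\gamma_f(D/(2\varepsilon))$, and $1/p=B/\eta$ is as claimed.

For KL, take $f(t)=t\log t-t+1$. Dividing (6) by $\eta=pB$ gives
$$\frac{(1-p)\,m\log m}\eta+\Big(1+\frac mB\Big)\log(m+B)=\frac D\eta.$$
The first term tends to $-1$, and the second is $\log B+o(1)$. Thus $1/p\sim\eta^{-1}e^{1+D/\eta}$. Finally, $D/\eta=D/(2\varepsilon)+D/2$. ∎

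### D.3 Proof of Theorem 7(b)

The growth assumption gives $V<\infty$, and continuity of $f$ at $1$ gives $V>0$. Use (11) with $\theta=1$ and $c=2V/\eta$. Here $\psi(x)=x^2/(1+x)$, so
$$I^*\ge\frac12\Big(\frac\eta c-\frac{V+\eta^2}{c^2-c}\Big)\sim\frac{\eta^2}{8V}.$$

Conversely, take a law in the ball with variance close to $V$. For large $T$, replace $W$ on $\{W>T\}$ by its conditional mean. By Jensen's inequality the resulting law $P$ remains in the ball. It has bounded support, and its variance $v$ can be made arbitrarily close to $V$.

For small $\varepsilon$, define $Q$ by $dQ/dP=1-\eta(w-1)/v$. This law has mean $m$, and the expansion of $h_\beta$ gives $C(P,Q)\sim\eta^2/(8v)$. By Lemma 5(a), we conclude that $I^*\sim\eta^2/(8V)\sim\varepsilon^2/(2V)$. Theorem 5 completes the proof. ∎
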